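# Understanding How the Stretch Move Samples Heavy Tails via a Polynomial Spectral Gap on Convex Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The affine invariant ensemble sampler of Goodman and Weare, implemented in `emcee`, moves one walker at a time along the line through another walker. Its convergence theory is limited, and we know of no geometric rate for it on a heavy-tailed target, where random-walk samplers have no spectral gap. In this paper, we prove a polynomial spectral gap for every density proportional to $V^{-(d+\nu)}$ on $\mathbb R^d$, where $V$ is convex and $\nu>0$. This class contains the Cauchy and Student laws, targets without a mean, and all log-concave laws. With at least $d+2$ walkers, the relaxation time per walker is polynomial in $d$ and $1/\nu$, with no dependence on smoothness, symmetry or conditioning. The proof lifts the walkers to a cone in which stretch moves become translations. We also show that a fixed ensemble has relaxation time at least of order $\nu^{-4}/\log(1/\nu)$ on Student targets as $\nu\to0$. The walk, side and differential evolution moves have spectral gap zero on these targets.

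## 1 Introduction

Goodman and Weare [12] introduced the stretch move to sample badly conditioned distributions without gradients or a preconditioner. Through `emcee` [10] it has become a standard tool of Bayesian inference. A walker selects a partner and rescales its displacement from that partner by a random factor, so the ensemble supplies its own directions and step sizes.

Several works study the behavior of this method. Huijser et al. [14] document slow transients in high dimension. Chen [7] derives step-size scalings for Gaussian targets and identifies the ergodicity and mixing time of affine invariant ensemble samplers as open challenges. Tan and Chen [23] prove geometric ergodicity for gradient-based ensemble Langevin dynamics. None of these results gives a convergence rate for the stretch move on a heavy-tailed target.

Heavy tails create two difficulties. First, the target has no Poincaré inequality, which is the usual starting point for bounding a spectral gap. Second, the walkers need not share a scale. For a Student law with a small number $\nu$ of degrees of freedom, the norms of two independent samples typically differ by a factor $e^{\Theta(1/\nu)}$. A typical small ensemble is then exponentially ill-conditioned, and its most central walker rejects almost every proposal.

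We show that the sampler nevertheless converges geometrically, with a polynomial relaxation time. Our contributions are the following.

- We bound the relaxation time by a polynomial in $d$ and $1/\nu$, uniformly over all targets $\pi\propto V^{-(d+\nu)}$ with convex $V$. The bound holds for every ensemble size $N\ge d+2$, and this threshold is exact.
- We derive sampling guarantees that are logarithmic in the accuracy and in the warmness of the start.
- We prove a lower bound of order $\nu^{-4}/\log(1/\nu)$ on Student targets. We also prove that ensemble moves with additive increments have no spectral gap there.

## 2 Related Work

**Ensemble samplers.** Moving along the line through another walker goes back to the snooker algorithm [11], whose qualitative convergence is studied in [21]. The walk move [12], differential evolution [24] and the side move [7] instead add an increment built from the other walkers. The analyses in [7, 14] concern Gaussian scaling and mean-field limits, and [23] treats Langevin dynamics. We bound the gap of the finite Metropolis ensemble uniformly over a class of targets.

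**Heavy-tailed sampling.** Geometric ergodicity of a random-walk-type chain requires exponential moments [15]. Changes of variables [16] and scale-mixture proposals [17] restore it under regularity conditions on the tails. Stereographic samplers [25] are uniformly ergodic for tails no heavier than those of a Student law with $d$ degrees of freedom. He et al. [13] obtain high accuracy from stable oracles. Recent dimension-independent gaps for Gibbsian polar slice sampling require rotational invariance [26]. The class we consider is due to Borell [5]. Its weighted Poincaré inequalities are studied in [4], and its sampling by a ball walk in [6]. Our result covers every $\nu>0$ with an algorithm that only evaluates the density and knows neither $\nu$ nor the location or shape of the target.

**Proof techniques.** Our lift uses the classical perspective function and is related to Ball's construction of convex bodies from densities [2]. We also use comparison of Dirichlet forms [8], the combination of local Poincaré and escape inequalities [1], and maximal correlation in data augmentation [19]. Random bases are controlled through the distance from each vector to the span of the others, as in [22].

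## 3 Methodology

### 3.1 Preliminaries

Let $\pi$ be a probability density on $\mathbb R^d$. An ensemble is $X=(x_1,\dots,x_N)$, its target is $\Pi=\pi^{\otimes N}$, and $x_{-i}$ denotes the walkers other than $x_i$. Fix $a=1+b$ with $b\in(0,1]$. The usual choice is $a=2$. The stretch factor has density
$$
g(z)=\frac{\sqrt a}{2b\sqrt z},\qquad z\in[1/a,a].
$$
Let $X^{ijz}$ be the ensemble obtained by replacing $x_i$ with $x_j+z(x_i-x_j)$.

> **Algorithm 1: One step of the random-scan stretch move**
>
> 1. Select an ordered pair $i\ne j$ uniformly.
> 2. Draw $z\sim g$ and set $x_i'=x_j+z(x_i-x_j)$.
> 3. Replace $x_i$ by $x_i'$ with probability $\min\{1,z^{d-1}\pi(x_i')/\pi(x_i)\}$.

Since $g(1/z)=zg(z)$, the resulting kernel $P$ is reversible with respect to $\Pi$ [12].

### 3.2 Stretch Moves as Translations

Let $V:\mathbb R^d\to(0,\infty]$ be convex, and set $n=d+1$. For $w=(\xi,r)\in\mathbb R^n$ with $r=r(w)>0$, define
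$$
x(w)=\xi/r,\qquad \|w\|=rV(\xi/r).
$$
This gauge is convex, positively homogeneous and subadditive. It need not be symmetric or finite. A walker $x$ corresponds to the ray through
$$
\hat x=\rho(x)\,(x,1),\qquad \rho=1/V,\qquad \|\hat x\|=1.
$$
For $\theta>0$, define the lifted density
$$
m_\theta(w)=\frac{r^{\theta-1}e^{-\|w\|}}{\Gamma(d+\theta)}\mathbf 1_{\{r>0\}}.
$$
Writing $w=J\hat x$ and changing variables gives
$$
m_\theta(w)\,dw=V(x)^{-d-\theta}dx\cdot\frac{J^{d+\theta-1}e^{-J}}{\Gamma(d+\theta)}\,dJ. \tag{1}
$$
Thus $x(w)$ has unnormalized density $V^{-d-\theta}$, and $J=\|w\|$ is an independent Gamma variable.

The translation $w\mapsto w+t\hat y$ contracts $x(w)$ toward $y$. Such translations commute, and each decreases $e^{-\|w\|}$ by a factor of at most $e^t$, however distant $y$ is. The lift is used only in the analysis.

## 4 Theoretical Analysis

We first define the quantity that measures convergence, then state the assumptions and the main theorems.

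### 4.1 Relaxation Time

For a possibly unnormalized density $\eta$ on ensembles, define
$$
\mathcal D_{ij}(F;\eta)=\int\!\!\int_{1/a}^1\big(F(X^{ijz})-F(X)\big)^2\min\{\eta(X),z^{d-1}\eta(X^{ijz})\}\,g(z)\,dz\,dX,
$$
$$
\mathcal E(F;\eta)=\frac1{N-1}\sum_{i\ne j}\mathcal D_{ij}(F;\eta).
$$
Reversibility pairs contractions with expansions, so $\mathcal E(F;\Pi)=N\langle F,(I-P)F\rangle_\Pi$. The relaxation time, measured in updates per walker, is
$$
t_{\rm rel}=\sup_F\frac{\operatorname{Var}_\Pi F}{\mathcal E(F;\Pi)}=\frac1{N\operatorname{gap}(P)}.
$$

### 4.2 Assumptions

**Assumption 1.** The target is $\pi\propto V^{-(d+\nu)}$, where $\nu>0$, the function $V:\mathbb R^d\to(0,\infty]$ is convex, and $0<\int V^{-(d+\nu)}<\infty$.

**Assumption 2.** The ensemble size satisfies $N\ge d+2$.

**Discussions.** Assumption 1 includes multivariate Student and Pareto laws and their restrictions to convex sets. It also arises when an unknown scale $\sigma$ is integrated out. A likelihood $\sigma^{-m}e^{-\ell(x)/\sigma}$ with a convex loss $\ell\ge0$, a flat prior on $x$ and an inverse Gamma prior on $\sigma$ gives a posterior proportional to $(\beta+\ell(x))^{-(m+\alpha)}$. Quantile regression is a nonsmooth, asymmetric example.

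If $\nu>1$, replacing $V$ by the convex function $V^{(d+\nu)/(d+1)}$ reduces the assumption to $\nu=1$. A log-concave density $e^{-f}$ also satisfies it with $\nu=1$ and $V=e^{f/(d+1)}$. **We therefore take $\nu\in(0,1]$ throughout.**

Assumption 2 is necessary. For $N\le d$ the chain preserves the affine span of the ensemble, and for $N=d+1$ it preserves the orientation of the simplex.

### 4.3 Main Theorems

#### 4.3.1 Spectral Gap

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2,*
$$
t_{\rm rel}\le\Big(\frac{2d}{b\nu}\Big)^{C}.
$$

The bound depends on neither $V$ nor $N$. Its proof has three parts. We first show that stretch moves can simulate lifted translations even when two walkers have very different scales. We then prove a Poincaré inequality for a tilted ensemble in which one walker has a log-concave lift. Finally, we write $\Pi$ as a mixture of such tilted laws over one scalar parameter, at a cost of $O(\nu^{-2})$. The proof is in Appendix A.2.3.

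#### 4.3.2 Sampling Error

**Theorem 2.** *Under Assumptions 1 and 2, let $T=(2d/(b\nu))^C$ be the bound in Theorem 1.*

1. *Start the walkers independently from a density $q\le M\pi$. The lazy chain $(I+P)/2$ is within total variation distance $\varepsilon$ of $\Pi$ after $\lceil NT(N\log M+2\log(1/\varepsilon))\rceil$ steps.*
2. *In stationarity, for every $\varphi\in L^2(\pi)$, the average of $\varphi$ over all walkers and $k$ consecutive steps of $P$ has variance at most $2T\operatorname{Var}_\pi(\varphi)/k$.*
3. *If a density $\tilde\pi$ satisfies $c\pi\le\tilde\pi\le cB\pi$ for some $c>0$, then its stretch-move chain has $t_{\rm rel}\le B^{d+2}T$.*

The first part covers the common practice of initializing all walkers in a tiny ball, with a cost logarithmic in the inverse radius. The third gives a positive gap without convexity. It applies, for example, to every density bounded above and below by positive multiples of $(1+|x|)^{-d-\nu}$. The proof is in Appendix A.2.4.

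#### 4.3.3 Dependence on the Tail Index

**Theorem 3.** *Fix $d\ge2$, $N\ge d+2$ and $a\in(1,2]$. There are $c,\nu_0>0$, depending only on these parameters, such that every Student target with $\nu\le\nu_0$ degrees of freedom satisfies*
$$
t_{\rm rel}\ge\frac{c}{\nu^4\log(1/\nu)}.
$$

Hence a polynomial dependence on $1/\nu$ is unavoidable. The exponent has an intuitive explanation. The logarithmic scale of the ensemble must diffuse over a distance of order $1/\nu$. Two walkers alone cannot move the line that joins them, so progress needs three walkers at a common scale, an event of probability of order $\nu^2$. The proof is in Appendix A.3.1.

#### 4.3.4 Additive Moves

Call a $\Pi$-reversible chain *additive* if it selects a walker $i$ uniformly, draws an increment $\Xi$ whose law depends only on $i$ and $x_{-i}$, and then either moves $x_i$ to $x_i+\Xi$ or stays put. The walk, side and differential evolution moves are additive.

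**Theorem 4.** *Suppose that $\pi$ has unbounded support and*
$$
\limsup_{R\to\infty}\frac{\pi(|x|>2R)}{\pi(|x|>R)}>0.
$$
*Then every additive chain has spectral gap zero, for every $N$.*

The hypothesis holds for every Student law. Affine invariance alone therefore does not explain Theorem 1. The stretch increment also grows with the position of the moving walker, which lets an isolated outlier return. The proof is in Appendix A.3.2.

## 5 Conclusion

We have shown that the stretch move has a polynomial spectral gap on all targets $V^{-(d+\nu)}$ with convex $V$ and $\nu>0$, using the smallest possible ensemble. Additive ensemble moves have no gap on the Student members of this class.

**Limitations.** The exponent in Theorem 1 is large and has not been optimized. In particular, we do not match the lower bound of Theorem 3. Our results concern the random scan, whereas `emcee` updates two halves of the ensemble in turn.

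## Appendix A: Proofs

We first fix notation, then prove the upper bounds, and finally prove the lower bounds.

### A.1 Notation and Standard Facts

| Notation | Formulation | Description |
|---|---|---|
| $p$, $n$, $L$ | $d+\nu$, $d+1$, $4(d+3)$ | exponent, lifted dimension, truncation level |
| $\Lambda$ | $2d/(b\nu)$ | base of the polynomial bounds |
| $A\lesssim B$ | $A\le\Lambda^C B$ | $C$ is an absolute constant |
| $K$ | $\{w:r(w)>0,\ \lVert w\rVert\le1\}$ | unit ball of the gauge |
| $\pi^+$ | $\rho\pi/\mathbb E_\pi\rho$ | tilted law, proportional to $V^{-p-1}$ |

By density in $L^2$, it suffices in Appendix A.2 to consider bounded $F$. We write $F(w)$ for $F(x(w))$ and extend $F$ by zero where it is undefined. All lifted densities vanish on $\{r\le0\}$.

For $\theta\in[\nu,2]$, the Gamma variable in (1) satisfies
$$
\mathbb P(J>L)\le\tfrac14,\qquad \mathbb E[J;J>L]\le\tfrac14\mathbb EJ,\qquad \mathbb P(1\le J\le L)\ge\tfrac1{10}. \tag{2}
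$$
These follow from its first two moments and from $\mathbb P(J\ge1)\ge e^{-1}$.

The form $\mathcal E$ is homogeneous in $\eta$. An integral of minima is at most the minimum of the integrals, so
$$
\int\mathcal E(F;\eta_\lambda)\,d\lambda\le\mathcal E\Big(F;\int\eta_\lambda\,d\lambda\Big), \tag{3}
$$
and likewise for finite sums.

We use three standard facts. Marginals of log-concave functions are log-concave [20]. Poincaré inequalities tensorize. Finally, every log-concave probability measure $\omega$ satisfies
$$
\operatorname{Var}_\omega G\le C\,\mathbb E_\omega|w|^2\;\mathbb E_\omega|\nabla G|^2 \tag{4}
$$
for Lipschitz $G$, with $C$ absolute [3, 18].

### A.2 Proofs for the Upper Bounds

#### A.2.1 Important Lemmas

**Lemma 1 (Elementary estimates).**

*(a) The quantity $\rho_{\max}=\sup\rho$ is finite, $\pi^+\le(p/\nu)\pi$, and $K$ is bounded with nonempty interior.*

*(b) For $v\in K$,*
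$$
\int_0^1m_\nu(w-tv)\,dt\le\frac9\nu\,\frac{(r(w)+r(v))^{\nu-1}e^{-\|w\|}}{\Gamma(p)}.
$$

*(c) Suppose a density satisfies $\omega(w)\le A\,\omega(w+tv)$ for all $w$ and $t\in[0,1]$. Suppose also that $\{t:w+tv\in E\}$ has length at most $\kappa$ for every $w$. Then, for $\Phi\ge0$,*
$$
\int_E\int_0^1\Phi(w+tv)\,dt\;\omega(dw)\le A\kappa\int\Phi\,d\omega.
$$

*(d) For bounded $f:\mathbb R\to\mathbb R$ and $h>0$, set*
$$
\mathcal Af(s)=\frac2h\int_0^h\Big(1-\frac uh\Big)f(s+u)\,du,\qquad \gamma(s)^2=\frac1h\int_0^h(f(s+u)-f(s))^2du.
$$
*Then $\mathcal Af$ is Lipschitz, $|\mathcal Af-f|\le2\gamma$, and $|(\mathcal Af)'|\le2\gamma/h$ almost everywhere.*

*Proof.* (a) Fix $x_0$ with $V_0=V(x_0)<\infty$, and fix $t\in(0,1)$. Convexity gives $V(x_0+t(x-x_0))\le tV(x)+(1-t)V_0$. Raising to the power $-p$ and integrating,
$$
\mathbb E_\pi\big[(t+(1-t)V_0\rho)^{-p}\big]\le t^{-d}.
$$
If $V_0$ could tend to zero, Fatou's lemma would give $t^{-p}\le t^{-d}$, which is false. Thus $\rho$ is bounded.

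Jensen's inequality now gives $t+(1-t)V_0\mathbb E_\pi\rho\ge t^{d/p}$. Letting $t\uparrow1$ yields $V_0\mathbb E_\pi\rho\ge\nu/p$, which is the bound on $\pi^+$. The convex set $K$ has volume $n^{-1}\int V^{-n}\in(0,\infty)$, so it is bounded and has nonempty interior.

(b) Subadditivity gives $e^{-\|w-tv\|}\le e\cdot e^{-\|w\|}$. Write $r=r(w)$ and $s=r(v)$, and integrate $(r-ts)^{\nu-1}$ over those $t\in[0,1]$ with $ts<r$. The result is at most $(r-s)^{\nu-1}$ if $r\ge2s$, and at most $s^{\nu-1}/\nu$ otherwise. In both cases it is at most $3(r+s)^{\nu-1}/\nu$.

(c) Substitute $w'=w+tv$. The coefficient of $\Phi(w')$ is $\int_0^1\mathbf 1_E(w'-tv)\,\omega(w'-tv)\,dt\le A\kappa\,\omega(w')$.

(d) The averaging kernel is a probability density bounded by $2/h$, and
$$
(\mathcal Af)'(s)=\frac2{h^2}\int_0^h(f(s+u)-f(s))\,du.
$$
Both bounds follow from Cauchy–Schwarz. ∎

**Lemma 2 (Moving toward a central partner).** *Let $\theta\in[\nu,2]$ and $H\ge1$. Let $r(v)>0$, $\|v\|\le3$, $y=x(v)$ and $x^z=y+z(x-y)$. Then*
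$$
\int_{r(w)\le Hr(v)}\int_0^1(F(w+tv)-F(w))^2dt\;m_\theta(dw)\lesssim H^3\mathcal D_y,
$$
*where*
$$
\mathcal D_y=\int\!\!\int_{1/a}^1(F(x^z)-F(x))^2\min\{V(x)^{-d-\theta},z^{d-1}V(x^z)^{-d-\theta}\}\,g(z)\,dz\,dx.
$$

*Proof.* Write $w=w_0+e^sv$ with $r(w_0)=0$. In the coordinates $(w_0,s)$, the density of $m_\theta$ is a constant multiple of
$$
\exp(\theta s-\|w_0+e^sv\|).
$$
Call this density $q(s)$, and set $f(s)=F(w_0+e^sv)$, suppressing $w_0$. The shift $s\mapsto s+u$ sends $x$ to $x^z$ with $z=e^{-u}$.

By (1), the measures $q(s)\,ds\,dw_0$ and $q(s+u)\,ds\,dw_0$ have $x$-marginals $V(x)^{-d-\theta}$ and $z^dV(x^z)^{-d-\theta}$. The marginal of their minimum is at most the minimum of these marginals. Put $h=b/(4H)$ and
$$
\Psi(s)=\frac1h\int_0^h(f(s+u)-f(s))^2\min\{q(s),q(s+u)\}\,du.
$$
We have $h\le\log a$, and $g\ge1/2$ on $[1/a,1]$. Therefore
$$
\iint\Psi\,ds\,dw_0\le\frac4h\mathcal D_y. \tag{5}
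$$

The region in the lemma is $e^s\le H$. The point $w+tv$ has coordinate $s'=\log(e^s+t)\in[s,s^+]$, where $s^+=\log(e^s+1)$. For $s\le s''\le s^++h$ we have
$$
e^{s''}-e^s\le1+(H+1)(e^h-1)\le2.
$$
Subadditivity then gives $q(s'')\ge e^{-6}e^{\nu(s''-s)}q(s)$. With $\gamma$ as in Lemma 1(d), it follows that
$$
q(s)\gamma(s')^2\le e^6e^{-\nu(s'-s)}\Psi(s')\qquad(s\le s'\le s^+). \tag{6}
$$
Lemma 1(d) also gives
$$
|f(s')-f(s)|\le2\gamma(s)+2\gamma(s')+\frac2h\int_s^{s^+}\gamma.
$$
Square this and integrate against $q(s)\,ds\,dt$. By (6), the first term contributes at most $C\int\Psi$. Since $dt\le2H\,ds'$, the second contributes at most $CH\nu^{-1}\int\Psi$. The third contributes at most
$$
\frac C{h^2}\int\Big(\int_s^\infty e^{-\nu(s'-s)/2}\sqrt{\Psi(s')}\,ds'\Big)^2ds\le\frac{4C}{h^2\nu^2}\int\Psi,
$$
by Young's convolution inequality. Integrating over $w_0$ and applying (5) proves the lemma. ∎

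The next lemma removes the restriction on relative scales. A distant partner is brought close, used once, and sent back.

**Lemma 3 (Moving toward any partner).** *Let $\theta_1,\theta_2\in[\nu,2]$ and $\eta(x,y)=V(x)^{-d-\theta_1}V(y)^{-d-\theta_2}$. Then*
$$
\iint\!\int_0^1\big(F(w+t\hat y,y)-F(w,y)\big)^2dt\;m_{\theta_1}(dw)\,V(y)^{-d-\theta_2}dy\lesssim\mathcal D_{12}(F;\eta)+\mathcal D_{21}(F;\eta).
$$

*Proof.* We first truncate the gauges. With $w=J\hat x$, the integrand depends on $(t,J)$ only through $t/J$. The part of the density of $t/J$ coming from $\{J>L\}$ is supported on $[0,1/L]$ and bounded by $\mathbb E[J;J>L]$. On that interval, the part coming from $\{J\le L\}$ equals $\mathbb E[J;J\le L]$. By (2), restricting to $\|w\|\le L$ loses at most a factor of two.

Next lift $y$ to $u$ with density $m_{\theta_2}$. Restrict to $1\le\|u\|\le L$ using (2), and put $\tau=t/\|u\|$. The left side is at most
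$$
20L\int_\Omega\big(F(w+\tau u,u)-F(w,u)\big)^2m_{\theta_1}(dw)\,m_{\theta_2}(du)\,d\tau,
$$
where $\Omega=\{\|w\|\le L,\ 1\le\|u\|\le L,\ 0\le\tau\le1/\|u\|\}$.

On the part where $r(w)\le r(u)$, apply Lemma 2 with $v=u/\|u\|$ and $H=L$, then integrate over $u$.

On the part where $r(u)<r(w)$, draw $s$ uniformly from $[1/(4L),1/(2L)]$. Set $u'=u+sw$ and $w'=w+\tau u$, and follow the path
$$
(w,u)\longrightarrow(w,u')\longrightarrow(w',u')\longrightarrow(w',u).
$$
Note that $s\tau\le1/2$. We bound the averaged squared increment on each edge.

*First edge.* Apply Lemma 2 to the second walker with $v=w/L$ and $H=L$.

*Third edge.* We have
$$
u'=(1-s\tau)(u+s'w'),\qquad s'=\frac s{1-s\tau}\le\frac1L.
$$
The scalar factor does not affect $F$. For fixed $(u,\tau)$, change variables from $(w,s)$ to $(w',s')$, so that $dw=dw'$ and $ds\le ds'$. Since $\|w'\|\le\|w\|+1$ and $r(w)\le r(w')\le2r(w)$, we have $m_{\theta_1}(w)\le2e\,m_{\theta_1}(w')$. Lemma 2 applies to the second walker with $v=w'/L$ and $H=L$.

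*Second edge.* We have
$$
w'=(1-s\tau)(w+\tau'u'),\qquad \tau'=\frac\tau{1-s\tau}\le2\tau.
$$
Since $\|u'\|\le\|u\|+1/2$, it follows that $\tau'\le c(u'):=\min\{2,3/\|u'\|\}$ and that $c(u')\ge1/L$. Moreover,
$$
\frac{r(w)}{4L}\le r(u')\le2r(w).
$$
For fixed $(w,s)$, change variables from $(u,\tau)$ to $(u',\tau')$, so that $du=du'$ and $d\tau\le d\tau'$. The squared increment no longer depends on $s$, and its weight satisfies
$$
\int_{1/(4L)}^{1/(2L)}m_{\theta_2}(u'-sw)\,ds\le\frac{e\,r(u')}{\theta_2\,r(w)}\,m_{\theta_2}(u')\le\frac{2e}\nu\,m_{\theta_2}(u').
$$
Apply Lemma 2 to the first walker with $v=c(u')u'$ and $H=4L^2$.

In each application, integrating over the fixed walker and using (1) gives $\mathcal D_{12}$ or $\mathcal D_{21}$. Adding the bounds proves the lemma. ∎

#### A.2.2 A Poincaré Inequality for the Tilted Ensemble

In this part $N=d+2=n+1$. Let $\mu_k$ be the product law with $\pi^+$ in coordinate $k$ and $\pi$ in every other coordinate. Define
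$$
\mu=\frac1N\sum_k\mu_k\ \propto\ \Big(\sum_k\rho(x_k)\Big)\prod_jV(x_j)^{-p}. \tag{7}
$$
By Lemma 1(a), $\mu\le(p/\nu)\Pi$. Let $\mathbb E_i$ denote conditional expectation under $\mu$ given $x_{-i}$.

Almost surely, the $n$ vectors $\hat x_j$ with $j\ne i$ form a basis of $\mathbb R^n$. Let $|\cdot|_i$ be the Euclidean norm of the coordinates in this basis, and set
$$
R_i=\sup_{v\in K}|v|_i.
$$
This quantity depends only on $x_{-i}$ and measures how degenerate those walkers are.

Let $\mathcal S_i$ be the event that all coordinates of $\hat x_i$ in this basis lie in $[-1,1]$. The events $\mathcal S_i$ cover almost every ensemble: take a linear dependence among $\hat x_1,\dots,\hat x_N$ and choose a coefficient of largest absolute value.

**Lemma 4 (Relaxation or escape).** *For each $i$ and every $R\ge1$,*
$$
\mathbb E_\mu[(F-\mathbb E_iF)^2;\ R_i\le R]\lesssim R^2\,\mathcal E(F;\mu). \tag{8}
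$$
*Moreover, there is $R_0$ with $1\le R_0\lesssim1$, independent of $F$ and $V$, such that*
$$
\mathbb E_\mu[F^2;\ \mathcal S_i,\ R_i>R_0]\le\Lambda^C\mathcal E(F;\mu)+\frac1{8N}\mathbb E_\mu F^2. \tag{9}
$$

*Proof.* Fix $x_{-i}$ and use the coordinates of its basis. Put $S=p\sum_{j\ne i}\rho(x_j)$. Since $m_{\nu+1}=rm_\nu/p$, the conditional law of $x_i$ lifts, up to normalization, to
$$
\varpi=(r+S)\,m_\nu.
$$
This density dominates the log-concave density
$$
\omega=(r+S)^\nu e^{-\|w\|}/\Gamma(p),
$$
which satisfies
$$
\omega(w)\le e\,\omega(w+v)\qquad(v\in K). \tag{10}
$$
Define
$$
Q=\sum_{j\ne i}\int\!\!\int_0^1(F(w+t\hat x_j)-F(w))^2dt\;\varpi(dw).
$$
The joint law of $x_{-i}$ and the lifted walker is the average of the corresponding lifts of the laws $\mu_k$. Apply Lemma 3 to each $\mu_k$ and each pair $(i,j)$, with the remaining walkers fixed. Together with (3), this gives
$$
\mathbb E_\mu\big[Q/\varpi(\mathbb R^n)\big]\lesssim\mathcal E(F;\mu). \tag{11}
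$$

*Transport from $\varpi$ to $\omega$.* Let $x_*$ maximize $\rho$ among the walkers in $x_{-i}$. Then $S\le n^2\rho(x_*)$, so Lemma 1(b) gives
$$
\int_0^1\varpi(w-t\hat x_*)\,dt\le\frac{9n^2}\nu\,\omega(w). \tag{12}
$$

*Smoothing.* Let $\mathcal A_j$ and $\gamma_j$ be the objects of Lemma 1(d) in direction $\hat x_j$, with $h=1/n$. Set $G=\big(\prod_{j\ne i}\mathcal A_j\big)F$. The operators commute, and $G$ is Lipschitz.

Any product of distinct $\mathcal A_j$ is an average of translations by vectors in $K$. By (10) and Jensen's inequality, its norm on $L^2(\omega)$ is at most $\sqrt e$. Also $\sum_j\int\gamma_j^2\,d\omega\le nQ$. Now telescope $F-G$ into terms of the form $\big(\prod\mathcal A_l\big)(F-\mathcal A_jF)$, and use
$$
\partial_jG=\Big(\prod_{l\ne i,j}\mathcal A_l\Big)\partial_j\mathcal A_jF.
$$
Lemma 1(d) yields
$$
\int(F-G)^2d\omega+\int|\nabla G|^2d\omega\lesssim Q. \tag{13}
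$$

*Proof of (8).* If $R_i\le R$, then $|w|_i\le R\|w\|$. Given $x(w)$, the density of $J=\|w\|$ under $\omega$ is proportional to $J^{n-1}(J\rho+S)^\nu e^{-J}$. Its ratio to the $\mathrm{Gamma}(n+1)$ density is decreasing. Hence the normalized second moment of $|w|_i$ is at most $Cn^2R^2$.

By (4) and (13), there is a number $c$ with $\int(F-c)^2d\omega\lesssim R^2Q$. By (12),
$$
\int(F-c)^2d\varpi\le2Q+\frac{18n^2}\nu\int(F-c)^2d\omega\lesssim R^2Q.
$$
Normalize, average over $x_{-i}$, and use (11).

*Proof of (9).* Let $B=\{w:|w|_i\le L\sqrt n+1\}$. Under $\varpi$, given $x(w)$, the gauge is a mixture of $\mathrm{Gamma}(p)$ and $\mathrm{Gamma}(p+1)$ variables. It is therefore at most $L$ with probability at least $1/2$. On $\mathcal S_i\cap\{\|w\|\le L\}$ we have $w+t\hat x_*\in B$ for all $t\in[0,1]$. Thus (12) gives
$$
\int_{\mathcal S_i}F^2d\varpi\le4Q+\frac{36n^2}\nu\int_BF^2d\omega. \tag{14}
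$$
If $R_i>R_0$, there is $v\in K$ with $|v|_i=R_0$. For $t\in[0,1]$, write
$$
F(w)=(F-G)(w)+\big(G(w)-G(w+tv)\big)+(G-F)(w+tv)+F(w+tv).
$$
The first three terms are controlled by (10) and (13). For the last, use Lemma 1(c) with $\kappa=2(L\sqrt n+1)/R_0$. We obtain
$$
\int_BF^2d\omega\le\Lambda^CR_0^2\,Q+\frac{8e(L\sqrt n+1)}{R_0}\int F^2d\omega.
$$
Choose $R_0\lesssim1$ large enough that, after substitution into (14), the coefficient of $\int F^2d\omega$ is at most $1/(8N)$. Since $\omega\le\varpi$, normalizing and applying (11) proves (9). ∎

**Lemma 5 (Small-ball estimates).** *Let $\ell$ be linear with $\sup_K|\ell|=1$, and let $s>0$.*

*(a) $\pi^+(|\ell(\hat x)|\le s)\lesssim s$.*

*(b) If $\ell(\hat y)=0$ for some $y$ with $\rho(y)\ge\rho_{\max}/M_0$, then $\pi(|\ell(\hat x)|\le s)\lesssim M_0s$.*

*Proof.* By (1) and (2), it suffices to bound the relative lifted measure of $E=\{w:|\ell(w)|\le Ls\}$. Choose $v\in K$ with $|\ell(v)|\ge1/2$. The set $E$ satisfies the length condition of Lemma 1(c) with $\kappa=4Ls$.

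For (a), apply that lemma to $m_{\nu+1}$ with $A=e$ and $\Phi=1$.

For (b), the set $E$ is invariant under translation by multiples of $\hat y$. Lemma 1(b) therefore gives $m_\nu(E)\le(9/\nu)\,\omega'(E)$, where
$$
\omega'=(r+\rho(y))^{\nu-1}e^{-\|w\|}/\Gamma(p)\le m_\nu.
$$
Since $r(v)\le\rho_{\max}\le M_0\rho(y)$, Lemma 1(c) applies to $\omega'$ with $A=e(1+M_0)$. ∎

**Lemma 6 (Gap of the tilted ensemble).** *We have $\operatorname{Var}_\mu F\lesssim\mathcal E(F;\mu)$, uniformly in $V$.*

*Proof.* Subtract a constant so that $\mathbb E_{\mu_1}F=0$. Let $\mathcal G=\bigcup_i\{R_i\le R_0\}$. Summing (9) gives
$$
\mathbb E_\mu[F^2;\mathcal G^c]\le\Lambda^C\mathcal E(F;\mu)+\tfrac18\mathbb E_\mu F^2. \tag{15}
$$

To handle $\mathcal G$, draw $X\sim\mu$, $X'\sim\mu_1$ and $x''\sim\pi^+$ independently. For each fixed $i$, consider the following path from $X$ to $X'$. First replace $x_i$ by $x''$. Then replace coordinates $1,\dots,N$ by $x_1',\dots,x_N'$, in that order.

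Every state after $X$ has one or two fresh coordinates with law $\pi^+$. Since $\mu\le(p/\nu)\Pi$ and $\pi^+\le(p/\nu)\pi$, its law is at most $(p/\nu)^2\mu_k$ for some $k$. Hence every state on the path has law at most
$$
N(p/\nu)^2\mu. \tag{16}
$$

At each step, call the $n$ unchanged walkers the *anchors*. Put $\epsilon=1/(64N)$. We claim that there is $R_1\lesssim1$ with the following property. Given any $X$ with $R_i\le R_0$, with probability at least $1-\epsilon$, every step that changes a coordinate $k$ has $R_k\le R_1$.

Each anchor set consists of old walkers from $x_{-i}$ and fresh walkers. For each fresh anchor $y$, choose a linear form $\ell_y$ that vanishes on the lifts of the other anchors and has $\sup_K|\ell_y|=1$. This form can be chosen as a function of the other anchors, so it is independent of $y$.

Apply Lemma 5(a) to $\ell=r/\rho_{\max}$. For some $M_0\lesssim1$, it shows that $\rho(x_1')\ge\rho_{\max}/M_0$ with probability at least $1-\epsilon/2$. Every anchor set that contains a fresh walker with law $\pi$ also contains $x_1'$. Thus one of the two parts of Lemma 5 applies to each fresh anchor. A union bound over at most $N^2$ cases gives $M\lesssim1$ such that, with probability at least $1-\epsilon$,
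$$
|\ell_y(\hat y)|\ge1/M
$$
for every fresh anchor at every step.

On this event, expand $v\in K$ in one of the anchor bases. The coefficient of a fresh anchor $\hat y$ is $\ell_y(v)/\ell_y(\hat y)$, which has absolute value at most $M$. Both $v$ and the fresh lifts lie in $K$, so they have norm at most $R_0$ in the original basis. Subtracting the fresh terms shows that the coefficients of the old anchors have Euclidean norm at most $R_0(1+nM)$. The claim follows with $R_1=3nMR_0$.

For $X\in\mathcal G$, use the path of the smallest $i$ with $R_i\le R_0$, and let $\mathcal W$ be the event in the claim. A step $Y\to Y'$ that changes coordinate $k$ satisfies
$$
(F(Y)-F(Y'))^2\le2(F-\mathbb E_kF)^2(Y)+2(F-\mathbb E_kF)^2(Y').
$$
Apply Cauchy–Schwarz along the path, sum over $i$, and use (16) and (8). This gives
$$
\mathbb E\big[(F(X)-F(X'))^2;\ \mathcal G\cap\mathcal W\big]\lesssim\mathcal E(F;\mu). \tag{17}
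$$
Because $\mathbb EF(X')=0$,
$$
F(X)\,\mathbb P(\mathcal W\mid X)=\mathbb E[(F(X)-F(X'))\mathbf 1_{\mathcal W}\mid X]-\mathbb E[F(X')\mathbf 1_{\mathcal W^c}\mid X].
$$
The square of the last term is at most $\epsilon\,\mathbb E_{\mu_1}F^2\le\epsilon N\,\mathbb E_\mu F^2$. Using $\mathbb P(\mathcal W\mid X)\ge1/2$ and (17), we get
$$
\mathbb E_\mu[F^2;\mathcal G]\le\Lambda^C\mathcal E(F;\mu)+\tfrac18\mathbb E_\mu F^2.
$$
Add (15) and absorb the two remainders into the left side. ∎

#### A.2.3 Proof of Theorem 1

First let $N=d+2$.

**An auxiliary scale.** Lift the walkers independently using the normalized density $m_\nu$, and put $R=\sum_ir(w_i)$. Given the lifted walkers, draw $\lambda$ from the exponential law with rate $R$. Integrating out the variables $r(w_i)$ shows that $(X,\lambda)$ has joint density
$$
\eta_\lambda(X)\propto\Big(\sum_i\frac1{V(x_i)+\lambda}\Big)\prod_j(V(x_j)+\lambda)^{-p},\qquad \int_0^\infty\eta_\lambda\,d\lambda=\Pi.
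$$
Given $\lambda$, the law of $X$ is exactly (7) for the convex function $V+\lambda$, which satisfies Assumption 1. Lemma 6 and (3) give
$$
\mathbb E\operatorname{Var}(F\mid\lambda)\lesssim\mathcal E(F;\Pi). \tag{18}
$$

**The law of $\log r$.** For one walker, $s=\log r$ has density $q(s)\propto e^{\nu s}A(e^s)$, where
$$
A(r)=\int e^{-\|(\xi,r)\|}d\xi=r^d\int e^{-rV(x)}dx
$$
is positive and log-concave. Log-concavity bounds $A$ near zero, and $\inf V>0$ makes it decay exponentially at infinity. Hence $r^\nu A(r)$ attains its maximum at some $r_0=e^{s_0}$. Concavity of $\log A$ gives, almost everywhere,
$$
(\log q)'(s)\ge\nu(1-e^{s-s_0})\ \text{ for }s<s_0,\qquad (\log q)'(s)\le\nu(1-e^{s-s_0})\ \text{ for }s>s_0.
$$
Thus $q$ is unimodal and decays at rate at least $\nu/2$ at distance at least one from $s_0$. On either side of $s_0$, its tail mass beyond $s$ is at most $(3/\nu)q(s)$. Integration by parts gives
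$$
\int(f-f(s_0))^2q\le\frac6\nu\int|f-f(s_0)|\,|f'|\,q.
$$
By Cauchy–Schwarz, $q$ has Poincaré constant at most $C_\nu=36/\nu^2$. By tensorization, so does the law of $(s_1,\dots,s_N)$. Since $\log R=\log\sum_ie^{s_i}$ is $1$-Lipschitz, the same holds for $\log R$.

**Removing the conditioning.** Center $F$ under $\Pi$. Set $\phi(\lambda)=\mathbb E[F\mid\lambda]$ and $\psi(\log R)=\mathbb E[\phi\mid R]$. The score of the density $Re^{-\lambda R}$ with respect to $\log R$ is $1-\lambda R$, which has mean zero and variance one. Therefore $(\psi')^2\le\operatorname{Var}(\phi\mid R)$, and
$$
\mathbb E\psi^2\le C_\nu\,\mathbb E\operatorname{Var}(\phi\mid R)=C_\nu(\mathbb E\phi^2-\mathbb E\psi^2).
$$
The variables $X$ and $\lambda$ are independent given $R$, so $\mathbb E\phi^2=\mathbb E[F\phi]=\mathbb E[F\psi]$. Cauchy–Schwarz now gives $\mathbb E\phi^2\le\frac{C_\nu}{1+C_\nu}\mathbb EF^2$, or equivalently
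$$
\operatorname{Var}_\Pi F\le(1+C_\nu)\,\mathbb E\operatorname{Var}(F\mid\lambda).
$$
Together with (18), this proves the theorem for $N=d+2$.

**Larger ensembles.** Let $N_0=d+2$, and let $I$ be a uniform $N_0$-subset of $\{1,\dots,N\}$. Every nonempty index set meets $I$ with probability at least $N_0/N$. The orthogonal decomposition of a function of independent variables [9] therefore gives
$$
\operatorname{Var}_\Pi F\le\frac N{N_0}\,\mathbb E_I\,\mathbb E\operatorname{Var}(F\mid x_{I^c}).
$$
Apply the $N_0$-walker inequality with $x_{I^c}$ fixed. An ordered pair lies in $I$ with probability $N_0(N_0-1)/(N(N-1))$, so the right side is at most $t_{\rm rel}(N_0)\,\mathcal E(F;\Pi)$. Hence, for any target,
$$
t_{\rm rel}(N)\le t_{\rm rel}(N_0). \tag{19}
$$
This proves Theorem 1. ∎

#### A.2.4 Proof of Theorem 2

The initial density relative to $\Pi$ has squared $L^2$ norm at most $M^N$. The lazy kernel is positive semidefinite and has gap at least $1/(2NT)$. After $k$ steps its total variation error is at most $\frac12M^{N/2}e^{-k/(2NT)}$, which proves part 1.

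For part 2, the ensemble mean of $\varphi$ has variance $\operatorname{Var}_\pi(\varphi)/N$. For every $\sigma\in[-1,1-\operatorname{gap}(P)]$,
$$
1+2\sum_{l=1}^{k-1}(1-l/k)\sigma^l\le\frac2{\operatorname{gap}(P)}.
$$
This follows from the geometric series when $\sigma\ge0$. When $\sigma<0$, the sum alternates and the left side is at most one. The spectral theorem gives the claim.

For part 3, take $N=d+2$ and $\tilde\Pi=\tilde\pi^{\otimes N}$. Then
$$
\operatorname{Var}_{\tilde\Pi}F\le(cB)^N\operatorname{Var}_\Pi F,\qquad \mathcal E(F;\tilde\Pi)\ge c^N\mathcal E(F;\Pi).
$$
Apply Theorem 1 and then (19). ∎

### A.3 Proofs for the Lower Bounds

#### A.3.1 Proof of Theorem 3

Here $c$ and $C$ may depend on $d$, $N$ and $a$. By affine invariance, take $V(x)=(1+|x|^2)^{1/2}$. Put $s_i=\log V(x_i)$, with order statistics $s_{(1)}\le s_{(2)}\le\cdots$. The density of $s_i$ is proportional to
$$
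(1-e^{-2s})^{(d-2)/2}e^{-\nu s},\qquad s>0,
$$
and is therefore bounded by $C\nu$.

**The test function.** Call the two walkers with the smallest $s_i$ the *central pair*, and let $D$ be the minimum of $V$ on the line through them. Define
$$
\delta=s_{(1)}-\log D,\qquad W=s_{(3)}-s_{(1)},\qquad \chi=\frac{s_{(3)}-s_{(2)}}{1+W},\qquad F=s_{(1)}-\chi\delta.
$$
Let $x,y$ be the central pair, with $|x|\le|y|$, and let $\vartheta$ be the angle between them. Their line is at distance
$$
\frac{|x||y|\sin\vartheta}{|x-y|}\ge\frac{|x|\sin\vartheta}2
$$
from the origin. Hence $0\le\delta\le\log(2/\sin\vartheta)$. The angle is independent of the radii, and $d\ge2$, so $\mathbb E[\delta^4\mid s_1,\dots,s_N]\le C$.

The density of $s_{(1)}$ is at most $C\nu$. For small $\nu$ it follows that
$$
\operatorname{Var}_\Pi F\ge\tfrac12\operatorname{Var}s_{(1)}-\mathbb E\delta^2\ge c\nu^{-2}. \tag{20}
$$
A union bound over triples gives $\mathbb P(W\le t)\le C\nu^2t^2$. Integrating this bound,
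$$
\mathbb E\frac{1+\delta^4}{(1+W)^2}\le C\nu^2\log(1/\nu). \tag{21}
$$

**Accepted moves.** Let $\mathbb M$ be the stationary measure of accepted moves $X\to X'$, summed over ordered pairs $(i,j)$. It is symmetric, and both marginals are at most $N^2\Pi$. Primes denote quantities after the move. Set
$$
k=s_i'-s_i,\qquad \zeta=k+(s_j-s_i)_+.
$$
By symmetry, $\mathcal E(F;\Pi)\le\int_{k\ge0}(F'-F)^2d\mathbb M$. When $k\ge0$, the acceptance probability is at most $2^de^{-k}$.

The function $V$ is $1$-Lipschitz and $|x|\le V(x)$. If $s_j-s_i\ge1$, then
$$
|z-1|\,V(x_j)/2\le|x_i'-x_i|\le2V(x_i').
$$
Consequently $e^{(s_j-s_i)_+-k}\le4/|z-1|$. This inequality also holds when $s_j-s_i<1$, because $|z-1|\le1$.

The acceptance probability multiplied by $e^{\zeta/2}$ is thus at most $C|z-1|^{-1/2}$, which is integrable against $g$. For every $\Phi\ge0$, we conclude that
$$
\int_{k\ge0}\Phi(X)(1+\zeta)^{10}d\mathbb M\le C\,\mathbb E_\Pi\Phi. \tag{22}
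$$

**The increment of $F$.** We claim that, when $k\ge0$,
$$
|F'-F|\le C\,\frac{(1+\delta+\delta')(1+\zeta)^2}{1+W}. \tag{23}
$$
Every order statistic increases by an amount in $[0,k]$, so $|\chi'-\chi|\le2k/(1+W)$. There are two cases.

*Case 1: $i$ is outside the central pair, or $\{i,j\}$ is the central pair both before and after the move.* Then $D'=D$, and
$$
F'-F=(1-\chi)(s_{(1)}'-s_{(1)})-\delta'(\chi'-\chi).
$$
The first term vanishes unless $s_i=s_{(1)}$. In that event,
$$
1-\chi=\frac{1+s_{(2)}-s_{(1)}}{1+W}\le\frac{1+\zeta}{1+W}.
$$
This gives (23).

*Case 2: all remaining moves.* Here $i$ belongs to the central pair, and either $j$ is outside the pair or $i$ leaves it. In both situations $s_{(3)}-s_i\le\zeta$. Hence $\chi\le\zeta/(1+W)$ and $\chi'\le3\zeta/(1+W)$. Moreover, $s_{(1)}$ changes only if $s_i=s_{(1)}$, and then $W\le\zeta$. This again gives (23).

**Conclusion.** Since $1+W'\le(1+W)(1+\zeta)$,
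$$
\frac{\delta'^2(1+\zeta)^4}{(1+W)^2}\le\frac{\delta'^4}{(1+W')^2}+\frac{(1+\zeta)^{10}}{(1+W)^2}.
$$
Square (23) and integrate. Use (22) for the unprimed terms and the marginal bound on $\mathbb M$ for the primed term. By (21),
$$
\mathcal E(F;\Pi)\le C\nu^2\log(1/\nu).
$$
Combining this with (20) proves the theorem. ∎

#### A.3.2 Proof of Theorem 4

Let $P$ now denote the additive kernel, and set $F_R(X)=\min\{1,(|x_1|/R-1)_+\}$. Then
$$
\operatorname{Var}_\Pi F_R\ge\pi(|x|>2R)\,\pi(|x|\le R).
$$
Every transition satisfies
$$
(F_R(X')-F_R(X))^2\le\big(\mathbf 1_{\{|x_1|>R\}}+\mathbf 1_{\{|x_1'|>R\}}\big)\min\{1,|x_1'-x_1|^2/R^2\}.
$$
In stationarity, the increment $\Xi$ proposed for walker 1 is independent of $x_1$. Reversibility therefore gives
$$
\langle F_R,(I-P)F_R\rangle_\Pi\le\pi(|x|>R)\;\mathbb E\min\{1,|\Xi|^2/R^2\}.
$$
The last expectation tends to zero by dominated convergence. Along a sequence on which $\pi(|x|>2R)/\pi(|x|>R)$ is bounded below, the Rayleigh quotient of $F_R$ tends to zero. Hence the spectral gap is zero. ∎
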